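\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hin}{h_{\mathrm{in}}}
\newcommand{\eps}{\varepsilon}

\title{Accuracy of quadratic and polynomial templates for linear loops,\\ independently of the stability margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurate the invariants of a non-linear template domain can be when the number and degree of the templates may not depend on the stability margin. The programs are linear loops without tests, with $d$ real variables, interval inputs, and a bounded reachable set spanning $\R^d$. For loops started at rest, $O(d\log^2 d)$ quadratic templates and Shor's relaxation bound every linear expression within a factor $O(\sqrt d)$ of its true amplitude. This order cannot be improved by any number of quadratic templates depending only on $d$, and with fewer than $d$ of them the factor is unbounded. For arbitrary initial sets we obtain the factor $O(d)$ with quadratic templates, and the factor $1+\eps$ with $d$ polynomial templates of degree $O(d^3\eps^{-1}\log(d/\eps))$ and sum of squares certificates.
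\end{abstract}

\section{Introduction}

We prove accuracy guarantees for the non-linear template domains of Adj\'e, Gaubert and Goubault~\cite{AGG}. An invariant in such a domain is a conjunction of inequalities $p(x)\le v(p)$. The functions $p$, called templates, are chosen in advance, and the bounds $v(p)$ are computed by policy iteration and semi-definite programming. The method was designed for filters and integration schemes, including those with little or no stability margin. It leaves open which templates should be chosen, and how far the resulting bounds are from the true ones.

The natural choice is a quadratic Lyapunov function. To see that this is not enough, consider the following loop, where $\delta>0$ is a small time step.
\begin{verbatim}
    x = 0; y = 0;
    while (true) {
      u = [-1,1]; w = [-1,1];
      x = (1-delta)*x + delta*u;
      y = w; }
\end{verbatim}
The reachable states stay in $[-1,1]^2$. Take any inductive ellipse, with projection $[-a',a]$ on the $x$ axis, say $a\le a'$. It contains the segment $\{(1-\delta)a\}\times[-1,1]$. This segment is at distance $\delta a$ from a vertical tangent, so the half-width of the ellipse in the $y$ direction is at least $1/\sqrt{2\delta}$. For $\delta=10^{-6}$, no ellipse proves $|y|\le 700$. Linear templates~\cite{SSM} handle this loop, but no fixed number of them handles all weakly damped oscillators.

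Here the two variables can be analysed separately. In general, a loop has many overlapping time scales, its modes oscillate, and its eigenvectors are arbitrarily ill-conditioned. We show that the number of templates, their degree and the loss of accuracy can nevertheless all be bounded in terms of the number of variables alone.

\paragraph{Contributions of the paper}
We consider loops $x:=Ax+Bu$ without tests, with $x\in\R^d$ and $u\in[-1,1]^m$, whose reachable set is bounded and spans $\R^d$. Eigenvalues of modulus one are allowed. An invariant has \emph{loss} at most $\kappa$ if it bounds the absolute value of every linear form within a factor $\kappa$ of its supremum over the reachable states. The following table gives the worst case, over these loops, of the loss obtained with the best templates.
\begin{center}
\begin{tabular}{llll}
\hline
Degree & Number of templates & Loss & Theorem\\
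\hline
$1$ & any function of $d$ & unbounded, if $d\ge3$ & \ref{th:lower}\\
$2$ & $d-1$ & unbounded & \ref{th:degree}\\
$2$ & $d$ & $O(d^4)$ & \ref{th:d}\\
$2$ & $O(d\log^2d)$ & $O(\sqrt d)$ from rest, $O(d)$ in general & \ref{th:quad}\\
$2$ & any function of $d$ & at least $\sqrt d/6$, even from rest & \ref{th:lower}\\
$O(d^3\eps^{-1}\log(d/\eps))$ & $d$ & at most $1+\eps$ & \ref{th:poly}\\
\hline
\end{tabular}
\end{center}
The upper bounds hold for the relaxed semantics, whereas the lower bounds hold for all inductive invariants, however they are proved.

For loops started at rest, the quadratic bound is in fact $(1+\eps)\sqrt d$ for any fixed $\eps$. This is essentially the constant of John's theorem~\cite{John}, although John's ellipsoid need not be inductive. Moreover, the Lagrange multipliers of the templates are explicit and depend only on $d$, $\eps$ and the moduli of the eigenvalues. The templates can therefore be found by a single semi-definite program (Corollary~\ref{cor:sdp}). The polynomial certificates also use only scalar multipliers, which is the form required by the policy iteration of~\cite{AGG}.

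\paragraph{Related work}
Given quadratic templates, the least relaxed fixpoint can be computed by the method of Gawlitza and Seidl~\cite{GS}. Sum of squares relaxations, proposed as future work in~\cite{AGG}, were combined with policy iteration in~\cite{AGM}. Ellipsoidal and piecewise quadratic invariants are generated in~\cite{Feret,RJGF,AG}. To our knowledge, no guarantee uniform in the stability margin was known for such methods.

In control theory, one invariant ellipsoid gives the peak-to-peak bound of~\cite{ANP}. Venkatesh and Dahleh~\cite{VD} showed that this bound can be arbitrarily conservative, and our first example is of the same nature. Accurate bounds can be obtained by summing the impulse response~\cite{Mon05}, or from invariant polytopes~\cite{RKKM} whose size grows as the margin decreases. For loops switching between several matrices, the complexity of Lyapunov functions cannot be bounded in terms of the dimension~\cite{AJ}. With linear tests, the existence of a polyhedral invariant is undecidable~\cite{Mon26}.

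Our proofs use Lewis' ellipsoid~\cite{Lewis}, its fixpoint characterisation by Cohen and Peng~\cite{CP}, and the approximation of norms by polynomials as in~\cite{Barvinok}. The main new step is the passage from an infinite chain of templates, one for each time step, to a bounded number of averages of this chain.

\section{Linear loops and their relaxed semantics}

\subsection{Loops, invariants and loss}

\begin{defi}[Linear loop]
A \emph{linear loop} consists of a real $d\times d$ matrix $A$, a real $d\times m$ matrix $B$ with columns $b_1,\dots,b_m$, and a non-empty set $X_0\subseteq\R^d$. It starts in $X_0$ and repeats $x:=Ax+Bu$, with an arbitrary $u\in[-1,1]^m$ at each step. We always assume that \emph{the reachable set is bounded and spans $\R^d$}. The loop \emph{starts at rest} if $X_0=\{0\}$. An \emph{inductive invariant} is a set $S\supseteq X_0$ such that $AS+B[-1,1]^m\subseteq S$.
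\end{defi}

Let $K$ be the closed convex hull of the reachable states and their opposites. It is a symmetric convex body and an inductive invariant. Its support function $h(c)$ is the supremum of $|\ip cx|$ over the reachable states.

\begin{defi}[Loss]
A set $S$ has loss at most $\kappa$ if $S\subseteq\kappa K$, that is, if $|\ip cx|\le\kappa h(c)$ for all $x\in S$ and $c\in\R^d$.
\end{defi}

The contributions of the inputs and of the initial states are
\[
\hin(c)=\sum_{t\ge0}\sum_{i=1}^m|\ip c{A^tb_i}|,\qquad
h_0(c)=\sup_{t\ge0,\ x\in X_0}|\ip c{A^tx}|.
\]
Both are at most $h(c)$, because the input box is symmetric. In particular the vectors $A^tb_i$ are absolutely summable. Let $V$ be their span, and let $V_0$ be the span of the sets $A^tX_0$. These subspaces are invariant under $A$, and $V+V_0=\R^d$.

\subsection{Templates and policies}

We write $f\preceq g$ when $g-f$ is a sum of squares of polynomials. On quadratic forms this is the L\"owner order. Let $P$ be a finite family of forms of the same even degree $\nu$. For $v\in\R^P$, set $v^\star=\{x\mid p(x)\le v(p)\text{ for all }p\in P\}$.

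\begin{defi}[Certified bounds]
A \emph{policy} for $p\in P$ is a pair $(\lambda,\mu)\in\R_+^P\times\R_+^m$ such that
\[
p(Ax+Bu)\preceq\sum_{q\in P}\lambda(q)q(x)+\sum_i\mu_iu_i^\nu .
\]
Its \emph{value} at $v$ is $\sum_q\lambda(q)v(q)+\sum_i\mu_i$. The vector $v$ is \emph{certified} if every $p\in P$ satisfies $p\le v(p)$ on $X_0$ and has a policy of value at most $v(p)$.
\end{defi}

If $v$ is certified, then $v^\star$ is an inductive invariant. Let $F^{\mathcal R}(v)(p)$ be the maximum of $\sup_{X_0}p$ and of the infimum of the values of the policies for $p$. For $\nu=2$, this is the functional that~\cite{AGG} obtains by Shor's relaxation, the inputs being constrained by $u_i^2\le1$. A certified vector is a postfixpoint of $F^{\mathcal R}$. Hence our upper bounds also hold for the least fixpoint of $F^{\mathcal R}$.

\section{Lyapunov norms and time scales}

\subsection{Lyapunov norms}

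A \emph{Lyapunov norm} on an $A$-invariant subspace is a Euclidean norm such that $|Ax|\le|x|$.

\begin{prop}\label{prop:lyap}
Let $\|\cdot\|$ be any norm on an $A$-invariant subspace such that $\|Ax\|\le\|x\|$. There is a Lyapunov norm on this subspace with $\|x\|\le|x|\le3d\|x\|$.
\end{prop}

The proof is in the appendix. The proposition applies to the norm with unit ball $K$. In particular, all the eigenvalues of $A$ have modulus at most one.

\subsection{Slow and fast eigenvalues}

Fix $0<\eta\le1/(5d)$, and put $\ell=\ln(1/\eta)\ge1$ and $\Lambda=2d\ell/\eta$. Times are non-negative integers, and $0^0=1$.

\begin{defi}
An eigenvalue of modulus $\rho$ is \emph{slow} at time $s$ if $\rho^s\ge1-\eta$, and \emph{fast} at time $s$ if $\rho^{\lfloor s/d\rfloor}\le\eta$. A time is \emph{quiet} if every eigenvalue is slow or fast at that time. A time $k\ge1$ is \emph{critical} if some eigenvalue is neither slow at time $k$ nor fast at time $k-1$.
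\end{defi}

No eigenvalue is both slow and fast at a given time. Time $0$ is quiet. If $k\ge1$ is not critical, then $k-1$ and $k$ are quiet and have the same slow eigenvalues. At a quiet time we write $\R^d=\mathcal F\oplus\mathcal S$ and $x=x_{\mathcal F}+x_{\mathcal S}$ for the decomposition into the real spectral subspaces of the fast and slow eigenvalues.

\begin{lem}\label{lem:crit}
The set of critical times is a union of at most $d$ intervals of integers, one for each eigenvalue modulus $\rho<1$. Each is contained in an interval $[a,\Lambda a]$ with $a\ge1$.
\end{lem}

\begin{proof}
The times made critical by $\rho=e^{-\alpha}$, where $0<\alpha\le\infty$, form an interval. Such a time $k$ satisfies $k\ge\eta/\alpha$ and $\lfloor(k-1)/d\rfloor\le\ell/\alpha$. With $a=\max(1,\eta/\alpha)$ we get $a\le k\le d(1+\ell/\alpha)\le\Lambda a$.
\end{proof}

The next estimates do not involve the conditioning of the eigenvectors.

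\begin{lem}\label{lem:scales}
Let $|\cdot|$ be a Lyapunov norm on an invariant subspace $E$, and let $x\in E$.
\begin{enumerate}
\item If all the eigenvalues of $A$ on $E$ are fast at time $s$, then $|A^sx|\le d\eta|x|$.
\item If they are all slow at time $s$, then $|A^sx|\ge(1-d\eta)|x|$.
\item At a quiet time, $x_{\mathcal F}$ and $x_{\mathcal S}$ belong to $E$, with $|x_{\mathcal S}|\le2|x|$ and $|x_{\mathcal F}|\le3|x|$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) We claim that a contraction $C$ of an $n$-dimensional Hermitian space, with spectral radius at most $\rho$, satisfies $|C^{nT}x|\le n\rho^T|x|$. Let $e$ be a unit eigenvector. By induction, applied to the quotient by $e$, we have $C^{(n-1)T}x=x'+\beta e$ with $x'\perp e$, $|x'|\le(n-1)\rho^T|x|$ and $|\beta|\le|x|$. Applying $C^T$ proves the claim. Now complexify $E$ and take $T=\lfloor s/d\rfloor$.

(2) The singular values of $A^s$ on $E$ are at most $1$, and their product is at least $(1-\eta)^d\ge1-d\eta$.

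(3) The spectral projections are polynomials in $A$, so they preserve $E$. By (1) and (2),
\[
(1-d\eta)|x_{\mathcal S}|\le|A^sx|+|A^sx_{\mathcal F}|\le|x|+d\eta(|x|+|x_{\mathcal S}|).
\]
Since $d\eta\le1/5$, this gives $|x_{\mathcal S}|\le2|x|$.
\end{proof}

\section{Quadratic templates}

We first build an accurate invariant from infinitely many quadratic templates, which decrease in the L\"owner order. We then show that they vary very little outside the critical times. These two properties allow us to replace them by a few averages.

\subsection{Lewis' ellipsoid is invariant}

Sums of the form $\sum_g$ run over the pairs $(t,i)$ for which $g=A^tb_i$ is non-zero.

\begin{prop}\label{prop:lewis}
There is a Lyapunov norm $|\cdot|$ on $V$, with inner product $(\cdot,\cdot)$, such that
\begin{equation}\label{eq:lewis}
y=\sum_g\frac{(y,g)}{|g|}\,g\qquad\text{for all }y\in V.
\end{equation}
It satisfies $\sum_g|g|\le d$, and $|\ip cy|\le\hin(c)|y|$ for all $y\in V$.
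\end{prop}

\begin{proof}
For $Q$ positive definite on $V$, put $|y|_Q^2=y^TQ^{-1}y$ and $\Phi(Q)=\sum_g gg^T/|g|_Q$. The map $\Phi$ preserves the order and is homogeneous of degree $1/2$. As in~\cite{CP}, it is thus a contraction of ratio $1/2$ for Thompson's metric $\inf\{a\ge0\mid e^{-a}Q\preceq Q'\preceq e^aQ\}$, which is complete. So its iterates converge to its unique fixpoint.

The norm $|\cdot|_Q$ is a Lyapunov norm if and only if $AQA^T\preceq Q$. This condition is closed, and it holds for $\sum_g gg^T$. It is also preserved by $\Phi$, since $|Ag|_Q\le|g|_Q$ gives
\[
A\Phi(Q)A^T=\sum_g\frac{(Ag)(Ag)^T}{|g|_Q}\preceq\sum_{g:\,Ag\ne0}\frac{(Ag)(Ag)^T}{|Ag|_Q}\preceq\Phi(Q).
\]
Hence the fixpoint defines a Lyapunov norm, and $\Phi(Q)=Q$ is~\eqref{eq:lewis}. Taking traces gives $\sum_g|g|=\dim V$. The last assertion holds because the coefficients in~\eqref{eq:lewis} have absolute value at most $|y|$.
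\end{proof}

\subsection{A decreasing chain of templates}

Put $r_{t,i}=|A^tb_i|$ and $r_t=\sum_ir_{t,i}$. These numbers are non-increasing in $t$, and $\sum_tr_t\le d$. For $y\in V$ and $s\ge0$, define
\[
N_s(y)=\inf\Big\{\sum_{t,i}r_{t+s,i}\,u_{t,i}^2\ \Big|\ (u_{t,i})\text{ bounded},\ y=\sum_{t,i}u_{t,i}A^tb_i\Big\}.
\]
This is the square of a quotient of a Hilbertian seminorm, so it is a positive semi-definite quadratic form. If $y=\sum u_{t,i}A^tb_i$, the Cauchy--Schwarz inequality and~\eqref{eq:lewis} give $|y|^2\le|y|(\sum r_{t,i}u_{t,i}^2)^{1/2}$. The representation~\eqref{eq:lewis} achieves equality, so $N_0=|\cdot|^2$. Using the same representation for $N_s$ gives
\begin{equation}\label{eq:trN}
\tr_{N_0}N_s\le\sum_{t\ge s}r_t ,
\end{equation}
where $\tr_{N_0}$ denotes the trace in an $N_0$-orthonormal basis.

To treat the initial states, apply Proposition~\ref{prop:lyap} on $V_0$ to the norm whose unit ball has support function $h_0$. After scaling we get a positive definite form $\Psi$ on $V_0$ such that $\Psi(Az)\le\Psi(z)$, $\Psi\le1$ on $X_0$, and $\ip cz^2\le9d^2h_0(c)^2\Psi(z)$. For a parameter $\gamma>0$, define quadratic forms on $\R^d$ by
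\[
M_s(x)=\inf\{N_s(y)+\gamma\Psi(A^sz)\mid x=y+z,\ y\in V,\ z\in V_0\}.
\]

\begin{lem}\label{lem:chain}
We have $M_0\succeq M_1\succeq\dots\succeq0$ and $M_0\le\gamma$ on $X_0$. Moreover,
\begin{gather}
M_s(Ax+Bu)\preceq M_{s+1}(x)+\sum_ir_{s,i}u_i^2,\label{eq:chain}\\
\ip cx^2\le\big(\hin(c)^2+9d^2h_0(c)^2/\gamma\big)M_0(x).\label{eq:out}
\end{gather}
\end{lem}

\begin{proof}
The first two assertions follow from the definitions. Given $x=y+z$, write $Ax+Bu=(Ay+Bu)+Az$. Delaying a representation of $y$ by one step, and inserting $u$ at $t=0$, gives a representation of $Ay+Bu$. This proves~\eqref{eq:chain}. Inequality~\eqref{eq:out} follows from the bounds on $\ip cy$ and $\ip cz$ by Cauchy--Schwarz.
\end{proof}

By~\eqref{eq:out}, $M_0$ is positive definite, and we write $\tr$ for $\tr_{M_0}$. Every form $M\succeq0$ satisfies $M\preceq(\tr M)M_0$. Put $D_k=M_{k-1}-M_k\succeq0$ and $M_\infty=\lim M_s$. Then $M_\infty(Ax+Bu)\preceq M_\infty(x)$. By~\eqref{eq:trN}, $M_\infty=0$ if $A$ has no eigenvalue of modulus one.

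\begin{lem}\label{lem:flat}
The sum of $\tr D_k$ over the non-critical times $k\ge1$ is at most $76d^4\eta$.
\end{lem}

\begin{proof}
Let $s$ be quiet, and let $j=\dim\mathcal S$. We claim that
\begin{equation}\label{eq:flat}
j-2d\eta\le\tr M_s\le j+36d^3\eta .
\end{equation}
The non-critical times form at most $d+1$ intervals. On each of them the sum telescopes and $j$ is constant, so~\eqref{eq:flat} implies the lemma.

By~\eqref{eq:chain}, $M_s\succeq M_0\circ A^s$. The trace of the latter form is at least the sum of the squared moduli of the eigenvalues of $A^s$. This gives the lower bound. In the same way, $N_s\succeq N_0\circ A^s$ and $\tr_{N_0}(N_0\circ A^s)\ge j'-2d\eta$, where $j'=\dim(\mathcal S\cap V)$.

For the upper bound, we first work in $V$. Let $H$ be the image under $A^s$ of the orthogonal complement of $\mathcal F\cap V$, and let $\Pi$ be the orthogonal projection on $H$. Then $\dim H\le j'$, and $|A^sg-\Pi A^sg|\le d\eta|g|$ by Lemma~\ref{lem:scales}(1). Hence, when $A^sg\ne0$,
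\[
|A^sg|\le\frac{|\Pi A^sg|^2}{|A^sg|}+d\eta|g|.
\]
By~\eqref{eq:lewis}, the first terms on the right sum to at most $\dim H$. So~\eqref{eq:trN} gives $\tr_{N_0}N_s\le j'+d^2\eta$. The non-negative form $N_s-N_0\circ A^s$ thus has trace at most $3d^2\eta$. It follows that $N_s\le4d^2\eta N_0$ on $\mathcal F\cap V$. By Lemma~\ref{lem:scales}(1), we also have $\Psi\circ A^s\le4d^2\eta\Psi$ on $\mathcal F\cap V_0$.

If $x=y+z$ belongs to $\mathcal F$, then $x=y_{\mathcal F}+z_{\mathcal F}$. By Lemma~\ref{lem:scales}(3), we obtain $M_s\le36d^2\eta M_0$ on $\mathcal F$. On the $M_0$-orthogonal complement of $\mathcal F$, which has dimension $j$, we use $M_s\le M_0$.
\end{proof}

\subsection{Reduction to finitely many templates}

Each of our policies refers to the template itself, to the next one, and with a small weight to the first one.

\begin{lem}\label{lem:levels}
Let $p_0,\dots,p_N$ be non-negative quadratic forms, all at most $\gamma\ge0$ on $X_0$. Assume that $p_N(Ax+Bu)\preceq p_N(x)$ and that, for $n<N$,
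\begin{equation}\label{eq:policy}
p_n(Ax+Bu)\preceq(1-\theta_n)p_n(x)+\theta_np_{n+1}(x)+\theta_n\eps_np_0(x)+\sum_i\mu_{n,i}u_i^2,
\end{equation}
where $0<\theta_n\le1$, $\mu_{n,i}\ge0$, $\eps_n\ge0$ and $\sum_n\eps_n<1$. Then there is a certified vector whose bound for $p_0$ is
\[
v_0=\Big(\gamma+\sum_{n,i}\mu_{n,i}/\theta_n\Big)\Big/\Big(1-\sum_n\eps_n\Big).
\]
If $p_N=0$, it can be omitted.
\end{lem}

\begin{proof}
Take $v_N=\gamma$ and $v_n=v_{n+1}+\eps_nv_0+\sum_i\mu_{n,i}/\theta_n$. This agrees with the stated $v_0$, every $v_n$ is at least $\gamma$, and the policy~\eqref{eq:policy} has value $v_n$.
\end{proof}

\begin{thm}\label{th:quad}
For every linear loop and every $0<\eps\le1/2$, there are $O(d\eps^{-2}\log^2(d/\eps))$ non-negative quadratic templates and a certified vector $v$ such that, for all $x\in v^\star$ and $c\in\R^d$,
\[
|\ip cx|\le(1+\eps)\sqrt d\;\hin(c)+C\eps^{-1/2}d\;h_0(c).
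\]
All the constants are absolute. In particular, the loss is at most $(1+\eps)\sqrt d$ if the loop starts at rest, and the choice $\eps=1/2$ gives loss $O(d)$ in general.
\end{thm}

\begin{proof}
Take $\gamma=\eps d$ and $\eta=(\eps/d)^{C_1}$, where $C_1$ is a large absolute constant fixed in Step~2. Put $\sigma=\eps^2/\ell$. For $j\ge0$, define
\[
y_j=(1+\sigma)^j,\qquad L_j=y_j/\ell,\qquad\Delta_j=\lceil\eps L_j\rceil,\qquad t_j=\sum_{i<j}\Delta_i,\qquad\vartheta_j=e^{-3\eps}/\Delta_j .
\]
Since $\sum_{i<j}\eps L_i=(y_j-1)/\eps$, we have
\begin{equation}\label{eq:tj}
(y_j-1)/\eps\le t_j\le j+y_j/\eps\le2y_j/\sigma .
\end{equation}
Let $w_j(k)=\exp(-\max(k-t_j,0)/L_j)$. This is non-increasing in $k$ and non-decreasing in $j$. Consider the averages
\[
\overline M_j=\sum_{k\ge t_j}\big(w_j(k)-w_j(k+1)\big)M_k=M_0-\sum_{k\ge1}w_j(k)D_k .
\]
They decrease to $M_\infty$. As $w_0(k)\le\eta$ for $k\ge1$, we have $\overline M_0\succeq(1-\eta)M_0$.

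\smallskip\noindent\emph{Step 1: a policy for $\overline M_j$.}
We claim that, for all $k\ge1$,
\begin{equation}\label{eq:w}
w_j(k-1)-w_j(k)\ge\vartheta_j\big(w_{j+1}(k)-w_j(k)-\eta\big).
\end{equation}
The right side is non-positive if $k\le t_j$ or $w_{j+1}(k)\le\eta$, so assume that neither holds. With $a=1/L_j$, the left side equals $(e^a-1)w_j(k)$. The number $z=\max(k-t_{j+1},0)$ is less than $\ell L_{j+1}$, so $z/L_j\le z/L_{j+1}+\eps^2$. Hence $w_{j+1}(k)\le e^bw_j(k)$ with $b=\Delta_ja+\eps^2\ge a$. By the concavity of $1-e^{-x}$,
\[
\frac{e^b-1}{e^a-1}\le\frac ba\,e^{b-a}\le(1+\eps)\Delta_j\,e^{\eps+\eps^2}\le1/\vartheta_j ,
\]
which proves~\eqref{eq:w}.

Now average~\eqref{eq:chain} with the weights defining $\overline M_j$. The part of the right side that depends on $x$ is $M_0-\sum_{k\ge1}w_j(k-1)D_k$. Using~\eqref{eq:w}, $\sum_kD_k\preceq M_0$ and the monotonicity of $r_{t,i}$, we get
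\begin{equation}\label{eq:step}
\overline M_j(Ax+Bu)\preceq(1-\vartheta_j)\overline M_j(x)+\vartheta_j\big(\overline M_{j+1}(x)+\eta M_0(x)\big)+\sum_ir_{t_j,i}u_i^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: selecting the templates.}
We \emph{keep} the index $j$ if $j=0$, or if some critical $k$ satisfies $w_j(k)<1$ and $w_{j+1}(k)>\eta$. In the second case $t_j<k<t_{j+1}+y_{j+1}$, so $y_j\le k\le3y_{j+1}/\sigma$ by~\eqref{eq:tj}. By Lemma~\ref{lem:crit}, the number $N$ of kept indices satisfies
\[
N\le1+d\Big(2+\frac{\ln(3\Lambda/\sigma)}{\ln(1+\sigma)}\Big)=O(d\ell^2/\eps^2),
\]
with a constant independent of $C_1$. Since $\ell=C_1\ln(d/\eps)$ and $d/\eps\ge2$, we can fix $C_1$ so that $156Nd^4\eta\le\eps$.

Fix $k$, and sum $w_{j+1}(k)-w_j(k)$ over the indices $j$ that are not kept. This sum is always at most $1$. If $k$ is critical, each non-zero term has $w_{j+1}(k)\le\eta$, so the sum is at most $\eta$. By Lemma~\ref{lem:flat},
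\begin{equation}\label{eq:skip}
\sum_{j\text{ not kept}}\tr(\overline M_j-\overline M_{j+1})\le76d^4\eta+d\eta\le77d^4\eta .
\end{equation}
Let $j_0<\dots<j_{N-1}$ be the kept indices. Set $p_n=\overline M_{j_n}$ and $p_N=M_\infty$. By~\eqref{eq:skip} and $M_0\preceq2p_0$,
\[
\overline M_{j_n+1}+\eta M_0\preceq p_{n+1}+78d^4\eta M_0\preceq p_{n+1}+(\eps/N)p_0 .
\]
So~\eqref{eq:step} gives~\eqref{eq:policy} with $\theta_n=\vartheta_{j_n}$, $\eps_n=\eps/N$ and $\mu_{n,i}=r_{t_{j_n},i}$.

\smallskip\noindent\emph{Step 3: accuracy.}
If $\Delta_j\ge2$, then $y_j>2$, so $t_j\ge y_j$ by~\eqref{eq:tj} and $\Delta_j-1\le\eps t_j$. Thus $t_{j+1}\le(1+\eps)(t_j+1)$ for all $j$. Summation by parts gives
\[
\sum_j\Delta_jr_{t_j}=\sum_k(r_k-r_{k+1})\sum_{j:\,t_j\le k}\Delta_j\le(1+\eps)\sum_k(k+1)(r_k-r_{k+1})\le(1+\eps)d .
\]
Lemma~\ref{lem:levels} now provides a certified vector with
\[
v_0\le\frac{\eps+(1+\eps)e^{3\eps}}{1-\eps}\,d=(1+O(\eps))d .
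\]
On $v^\star$ we have $M_0\le v_0/(1-\eta)$. By~\eqref{eq:out},
\[
\ip cx^2\le(1+O(\eps))\big(d\,\hin(c)^2+9d^2h_0(c)^2/\eps\big).
\]
It remains to divide $\eps$ by an absolute constant.
\end{proof}

Searching for templates and multipliers together is a bilinear problem. In the proof above, however, $N$ and the numbers $\theta_n$ and $\eps_n$ depend only on $d$, $\eps$ and the moduli of the eigenvalues. Once they are fixed, \eqref{eq:policy} is a linear matrix inequality.

\begin{cor}[Synthesis of the templates]\label{cor:sdp}
Consider a linear loop started at rest, and let $c\in\R^d$. Fix $N$, $\theta_n$ and $\eps_n$ as in the preceding proof. The semi-definite program
\[
\text{minimise}\quad\frac1{1-\eps}\sum_{n,i}\frac{\mu_{n,i}}{\theta_n}\quad\text{subject to}\quad\eqref{eq:policy},\ \ p_n\succeq0,\ \ p_N=0,\ \ \mu\ge0,\ \ p_0\succeq\ip cx^2
\]
has value between $h(c)^2$ and $(1+O(\eps))\,d\,h(c)^2$. If the last constraint is replaced by $p_0\succeq N_0$, the value is at most $(1+O(\eps))d$, and a feasible point of value $\kappa^2$ gives an inductive invariant of loss at most $\kappa$.
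\end{cor}

\begin{proof}
By Lemma~\ref{lem:levels} with $\gamma=0$, a feasible point gives an invariant on which $p_0$ is at most the objective. Here $M_0=N_0$, $M_\infty=0$ and $\ip cx^2\le h(c)^2N_0(x)$. The forms $p_n$ and multipliers $\mu_{n,i}$ of the preceding proof are therefore feasible after multiplication by $h(c)^2/(1-\eta)$ in the first case, and by $1/(1-\eta)$ in the second.
\end{proof}

\subsection{One template per time scale}

A coarser averaging uses at most $d$ templates. Theorem~\ref{th:degree} will show that this number cannot be reduced.

\begin{thm}\label{th:d}
Every linear loop has a certified invariant of loss $O(d^4)$ with at most as many quadratic templates as $A$ has distinct eigenvalue moduli.
\end{thm}

\begin{proof}
Take $\gamma=9d^2$ and $\beta=1/(16d)$, and choose $\eta$ so that $76d^4\eta=1/16$. Cover the critical times from left to right by intervals $(s_n,s_n']$, $0\le n<N$, as follows: $s_n+1$ is the first critical time not yet covered, and $s'_n=\lfloor\Lambda(s_n+1)\rfloor$. By Lemma~\ref{lem:crit}, $N$ is at most the number of moduli less than one. Put $\theta_n=\beta/(s'_n-s_n)$, $s_N=\infty$, and
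\[
p_n=(1-\beta)M_{s_n}+\theta_n\sum_{s_n\le k<s_n'}M_k\quad(n<N),\qquad p_N=M_\infty .
\]
The form $p_N$ is needed only if $1$ is a modulus, so the number of templates is as stated.

We have $(1-\beta)M_{s_n}\preceq p_n\preceq M_{s_n}$. Together with~\eqref{eq:chain}, this gives
\[
p_n(Ax+Bu)\preceq(1-\theta_n)p_n(x)+\theta_nM_{s'_n}(x)+\sum_ir_{s_n,i}u_i^2 .
\]
By Lemma~\ref{lem:flat}, $M_{s'_n}\preceq p_{n+1}+(\beta+\zeta_n)M_0$, with $\zeta_n\ge0$ and $\sum_n\zeta_n\le1/16$. Likewise $M_0\preceq p_0+M_0/8$, so $M_0\preceq2p_0$. Hence~\eqref{eq:policy} holds with $\sum_n\eps_n\le1/4$.

The numbers $s_n+1$ at least double at each step and $r_t$ is non-increasing, so $\sum_{n<N}(s_n+1)r_{s_n}\le2d$. Lemma~\ref{lem:levels} gives $v_0=O(\Lambda d^2)=O(d^7\log(2d))$. We conclude by~\eqref{eq:out}.
\end{proof}

\section{Polynomial templates}

With templates of higher degree, the loss tends to one uniformly over all the loops of a given dimension.

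\begin{thm}\label{th:poly}
For all $d$ and $0<\eps\le1/2$ there is an even degree $\nu=O(d^3\eps^{-1}\log(d/\eps))$ with the following property. Every linear loop in dimension $d$ has a certified invariant of loss at most $1+\eps$, defined by at most $d$ convex forms of degree $\nu$.
\end{thm}

We use a new chain of forms. It is not monotone, and a recurrence argument takes the place of monotonicity. We need Jensen's inequality in the following form: for linear forms $l_a$ and weights $\alpha_a>0$,
\begin{equation}\label{eq:jensen}
\Big(\sum_a\alpha_a\Big)^{1-\nu}\Big(\sum_al_a\Big)^\nu\preceq\sum_a\alpha_a^{1-\nu}l_a^\nu .
\end{equation}
For two terms, the difference is a non-negative binary form in $l_1,l_2$, hence a sum of squares. The general case follows by induction.

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Let $K^\circ=\{c\mid h(c)\le1\}$. An $\eps/2$-net for the norm $h$ gives a set $\mathcal C\subseteq K^\circ$ with $|\mathcal C|\le(1+4/\eps)^d$ and $K^\circ\subseteq(1+\eps)\operatorname{conv}\mathcal C$. Put
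\[
\tau=\eps/d,\qquad\eta=\eps^2/(1600d^3),\qquad\Gamma=(1+4/\eta)^{d^2},\qquad G=2(2\Lambda)^d\,\Gamma .
\]
Let $\nu$ be the least even integer such that $(1+\tau)^\nu\ge48G$. It has the stated size, and $|\mathcal C|\le(1+\eps)^\nu$. Put $H=(1+\tau)^{2\nu}$.

\smallskip\noindent\emph{Step 1: the chain.}
For $c\in\mathcal C$, let $\rho_s(c)=1+\eps-\sum_{t<s}\sum_i|\ip c{A^tb_i}|$. This is non-increasing in $s$. Since $K$ is inductive, $|\ip c{A^sx}|+\eps\le\rho_s(c)$ for all $x\in K$. In this proof we set
\[
M_s(x)=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\rho_s(c)^{1-\nu}\ip c{A^sx}^\nu,\qquad
r_{s,i}=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}|\ip c{A^sb_i}| .
\]
Then $M_s\le2$ on $K$, and $\sum_{s,i}r_{s,i}\le1$. By~\eqref{eq:jensen},
\begin{gather}
M_s(Ax+Bu)\preceq M_{s+1}(x)+\sum_ir_{s,i}u_i^\nu,\label{eq:pchain}\\
\ip{c'}x^\nu\preceq(1+\eps)^\nu\sum_{c\in\mathcal C}\ip cx^\nu\preceq(1+\eps)^{3\nu}M_0(x)\qquad(c'\in K^\circ).\label{eq:pout}
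\end{gather}

\smallskip\noindent\emph{Step 2: the templates.}
Let $s_0=0$. Given a quiet time $s_n$, let $T_n\ge s_n$ be the last time at which all the eigenvalues that are slow at $s_n$ are still slow. If $T_n=\infty$, stop and set $N=n$. Otherwise, let $s_{n+1}$ be the first quiet time greater than $2T_n$. At least one modulus ceases to be slow at each step, so $N$ is at most the number of moduli less than one.

Each interval of Lemma~\ref{lem:crit} contains at most one of the integers $(2T_n+1)(\lfloor\Lambda\rfloor+1)^i$, $0\le i\le d$. So one of these integers is quiet, and $L_n=s_{n+1}-s_n$ satisfies
\begin{equation}\label{eq:len}
T_n+1\le L_n\le2(2\Lambda)^d(T_n+1).
\end{equation}
For $n<N$, set $\theta_n=1/(L_n+1)$ and
\[
p_n=\frac1{L_n}\sum_{k=0}^{L_n-1}(1+1/L_n)^kM_{s_n+k}.
\]
Summing~\eqref{eq:pchain} with these weights, and using $e/L_n\le6\theta_n$, gives
\begin{equation}\label{eq:pstep}
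p_n(Ax+Bu)\preceq(1-\theta_n)p_n(x)+6\theta_n\Big(M_{s_{n+1}}(x)+\sum_{s,i}r_{s,i}u_i^\nu\Big).
\end{equation}
Let $p_N$ be a limit point of the bounded sequence $L^{-1}\sum_{k<L}M_{s_N+k}$ as $L\to\infty$. The cone of sums of squares of degree $\nu$ is closed, so~\eqref{eq:pchain} gives $p_N(Ax+Bu)\preceq p_N(x)$. If no eigenvalue has modulus one, then $p_N=0$ and we omit it. We thus have at most $d$ templates. They are convex, and at most $6$ on $K$.

\smallskip\noindent\emph{Step 3: recurrence.}
We claim that, for $0\le n\le N$,
\begin{equation}\label{eq:rec}
M_{s_n}\preceq\tfrac H{48}\,p_n+10^{-\nu}M_0 .
\end{equation}
Write $s=s_n$. Let $T=T_n$ if $n<N$, and let $T\ge0$ be an arbitrary integer if $n=N$. Let $\|\cdot\|$ be the norm with unit ball $K$, and let $|\cdot|$ be given by Proposition~\ref{prop:lyap}.

Let $\mathcal S$ be the slow subspace at time $s$. The contractions of $\mathcal S$ can be covered by at most $\Gamma$ sets of diameter at most $\eta$ in operator norm. One of these sets contains $A^k|_{\mathcal S}$ for at least $(T+1)/\Gamma$ exponents $k\in[0,T]$. Subtract the least of these exponents from all of them, and apply Lemma~\ref{lem:scales}(2). We obtain at least $(T+1)/\Gamma$ \emph{return times} $k\in[0,T]$, for which $|A^kx-x|\le2\eta|x|$ on $\mathcal S$. For a return time $k$ and any $x\in\R^d$, Lemma~\ref{lem:scales} gives
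\[
\|A^{s+k}x-A^sx\|\le2\eta|x_{\mathcal S}|+2d\eta|x_{\mathcal F}|\le10d\eta|x|\le30d^2\eta\|x\|.
\]
So for each $c\in\mathcal C$ there is $c'\in K^\circ$ such that $\ip c{A^sx}=\ip c{A^{s+k}x}+30d^2\eta\ip{c'}x$. Apply~\eqref{eq:jensen} with weights $1$ and $\tau$. Since $\rho_s(c)\ge\rho_{s+k}(c)\ge\eps$, we get from~\eqref{eq:pout} that
\[
M_s\preceq(1+\tau)^\nu M_{s+k}+\Big(\frac{30d^2\eta(1+\tau)(1+\eps)^3}{\tau\eps}\Big)^\nu M_0\preceq(1+\tau)^\nu M_{s+k}+10^{-\nu}M_0 .
\]
If $n<N$, then by~\eqref{eq:len} the average of $M_{s+k}$ over the return times is $\preceq Gp_n$. This gives~\eqref{eq:rec}. If $n=N$, this average is $\preceq\Gamma(T+1)^{-1}\sum_{k\le T}M_{s+k}$, and we pass to the limit along the subsequence defining $p_N$.

\smallskip\noindent\emph{Step 4: the bounds.}
For $n=0$, \eqref{eq:rec} gives $M_0\preceq(H/24)p_0$. Substituting in~\eqref{eq:pstep}, we obtain the policy
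\[
p_n(Ax+Bu)\preceq(1-\theta_n)p_n(x)+\theta_n\Big(\tfrac H8p_{n+1}(x)+\tfrac H4\,10^{-\nu}p_0(x)+6\sum_{s,i}r_{s,i}u_i^\nu\Big).
\]
Take $v_n=H^{N-n+1}$. Then $v_n\ge H\ge48$ and $v_0\le e^{4\eps\nu}\le10^\nu$. The value of the policy is at most $(1-\theta_n)v_n+\theta_n(v_n/8+H/4+6)\le v_n$. So $v$ is certified.

For $x\in v^\star$ and $c'\in K^\circ$, \eqref{eq:pout} gives $\ip{c'}x^\nu\le(1+\eps)^{3\nu}H^{d+2}\le e^{9\eps\nu}$. The loss is thus at most $e^{9\eps}$, and it remains to divide $\eps$ by an absolute constant.
\end{proof}

\section{Lower bounds}

A set is \emph{defined by} polynomials $f_1,\dots,f_N$ if membership of $x$ depends only on the signs of $f_1(x),\dots,f_N(x)$. This allows non-convex templates, disjunctions and strict inequalities. All the loops in this section start at rest and have spectral radius less than one. We let their stability margin tend to zero, and study the limit of their invariants.

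\begin{lem}\label{lem:limit}
Let $S_n\subseteq\R^d$ be uniformly bounded sets, each defined by $N$ polynomials of degrees at most $d_1,\dots,d_N$. Along a subsequence, there are non-zero polynomials $f_l$ of degrees at most $d_l$ and a bounded open set $\Omega$ such that:
\begin{enumerate}
\item the product $f=\prod_lf_l$ vanishes on the boundary of $\overline\Omega$;
\item each point of $\Omega$ belongs to $S_n$ for all large $n$;
\item if each point of an open set is a limit of points $y_n\in S_n$, this open set is contained in $\overline\Omega$.
\end{enumerate}
\end{lem}

\begin{proof}
Replace zero polynomials by $1$, and normalise the coefficient vectors. Extract a subsequence along which the polynomials converge, with limits $f_l$, and the set of admitted sign vectors is constant. Let $\Omega$ consist of the points at which $f\ne0$ and the sign vector of $(f_l)$ is admitted. The sign vector is locally constant where $f\ne0$, which gives (1). If $f(y)\ne0$ and $y_n\to y$, then for large $n$ we have $y_n\in S_n$ exactly when $y\in\Omega$. This gives (2) and the boundedness of $\Omega$. It also gives (3), since $\{f\ne0\}$ is dense.
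\end{proof}

\subsection{The number of templates}

\begin{thm}\label{th:degree}
For all $d$ and $\kappa$, there is a linear loop in dimension $d$, started at rest, for which no inductive invariant of loss at most $\kappa$ is defined by polynomials whose degrees sum to less than $2d$. In particular, at least $d$ quadratic templates are needed.
\end{thm}

\begin{proof}
For $n\ge2$, consider the loop $x_i:=(1-\delta_i)x_i+\delta_iu_i$, $1\le i\le d$, with $\delta_i=n^{-2(d-i+1)}$. Here $K=[-1,1]^d$. Suppose that each of these loops has an invariant $S_n$ as in the statement. After extraction, Lemma~\ref{lem:limit} gives $\Omega$ and $f$, with $\deg f<2d$.

Let $0\le k\le d$, start from $x$, and keep the input $u$ constant during $n^{2(d-k)+1}$ steps. As $n\to\infty$, the resulting state tends to $(x_1,\dots,x_k,u_{k+1},\dots,u_d)$. Taking $k=0$ and $x=0$ shows that $\Omega$ is not empty. For $k\ge1$, let $E_k$ be the projection of $\overline\Omega$ on the first $k$ coordinates. Taking $x\in\Omega$ and using Lemma~\ref{lem:limit}(2,3), we get
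\[
E_k\times[-1,1]^{d-k}\subseteq\overline\Omega\subseteq E_k\times\R^{d-k}.
\]
So $f$ vanishes on $\partial E_k\times[-1,1]^{d-k}$. Hence all its coefficients, as a polynomial in $x_{k+1},\dots,x_d$, vanish on $\partial E_k$.

Let $g_d=f$, and let $g_{k-1}$ be the leading coefficient of $g_k$ in the variable $x_k$. Then $g_k$ is non-zero and vanishes on $\partial E_k$. Choose an interior point of $E_k$ at which $g_{k-1}\ne0$. The line through this point in the direction of $x_k$ meets $\partial E_k$ at least twice. So $g_k$ has degree at least two in $x_k$. Therefore $f$ has a monomial with all its exponents at least two, which contradicts $\deg f<2d$.
\end{proof}

\subsection{The loss of linear and quadratic templates}

\begin{thm}\label{th:lower}
Let $d\ge3$ and $N\ge1$.
\begin{enumerate}
\item For every $\kappa$, some linear loop in dimension $d$, started at rest, has no inductive invariant of loss at most $\kappa$ defined by $N$ affine functions.
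\item Some linear loop in dimension $d$, started at rest, has no inductive invariant of loss at most $\sqrt d/6$ defined by $N$ polynomials of degree at most two.
\end{enumerate}
\end{thm}

\begin{proof}
Let $q$ be the largest power of two such that $2q<d$, so that $q\ge d/4$. Write $x=(y,z)\in\R^{d-2q}\times\mathbb C^q$, and put
\[
U(\phi)(y,z)=(y,e^{\mathrm i\phi}z_1,\dots,e^{\mathrm iq\phi}z_q).
\]
Let $a_1=(e_1,1,\dots,1)$, and let $a_i=(e_i,0)$ for $2\le i\le d-2q$. Fix $\omega$ with $\omega/\pi$ irrational. For $n\ge2$, the $n$th loop has $A=(1-1/n)U(\omega)$ and $b_i=a_i/n$. By equidistribution and Abel summation, the support functions of the corresponding bodies $K_n$ converge to the norm
\[
h_\infty(c)=\sum_i\frac1{2\pi}\int_0^{2\pi}|\ip c{U(\phi)a_i}|\,d\phi .
\]
Let $K_\infty$ be the convex body with this support function.

Suppose that each loop has an invariant of loss at most $\kappa$, defined by $N$ polynomials of degree at most two. Apply Lemma~\ref{lem:limit}. The reachable set of the $n$th loop is convex and has closure $K_n$. So each interior point of $K_\infty$ is reachable for large $n$, and
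\[
K_\infty\subseteq\overline\Omega\subseteq\kappa K_\infty .
\]
One step with zero input shows that $U(\omega)\Omega\subseteq\overline\Omega$. By density, $\overline\Omega$ is invariant under every $U(\phi)$.

Call an irreducible factor $g$ of $f$ \emph{invariant} if $g\circ U(\phi)=g$ for all $\phi$, and let $\tilde f$ be the product of these factors. Write $g'$ for the derivative of $g\circ U(\phi)$ at $\phi=0$. If $g$ divides $g'$, then $g'=\lambda g$ with $\lambda$ real, and periodicity forces $\lambda=0$. So for each non-invariant factor, $g$ and $g'$ are coprime. The union $\Sigma$ of the corresponding sets $\{g=g'=0\}$ is therefore an algebraic set of dimension at most $d-2$.

Let $x\in\partial\overline\Omega$ with $\tilde f(x)\ne0$. Then $f$ vanishes on the whole orbit $\{U(\phi)x\}$. By analyticity, so does one non-invariant factor, and $x\in\Sigma$. An algebraic set of dimension at most $d-2$ does not disconnect a connected open set. Hence each component of $\{\tilde f\ne0\}$, with $\Sigma$ removed, lies inside or outside $\overline\Omega$. It follows that $\overline\Omega$ is the closure of a union of components of $\{\tilde f\ne0\}$.

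If the polynomials are affine, then $\tilde f$ depends only on $y$. Thus $\overline\Omega$ is unbounded, a contradiction. This proves (1).

For (2), note that the frequencies $1,\dots,q$ are distinct and positive. So an invariant polynomial of degree at most two depends only on $y$ and on the $|z_l|^2$. Hence $\overline\Omega$ is invariant under \emph{independent} rotations of $z_1,\dots,z_q$.

The Rudin--Shapiro signs $\xi_l=\pm1$ satisfy $|\sum_{l=1}^q\xi_le^{\mathrm il\phi}|\le\sqrt{2q}$ for all $\phi$, because $q$ is a power of two~\cite{Rudin}. The function $u(\phi)=\sum_l\xi_l\cos(l\phi)/\sqrt{2q}$ is thus bounded by $1$. So $K_\infty$ contains the mean of $u(\phi)U(\phi)a_1$, which is $(0,\xi_1,\dots,\xi_q)/\sqrt{8q}$. Consequently $\overline\Omega$ contains $x^*=(0,1,\dots,1)/\sqrt{8q}$. Define $c$ by
\[
\ip c{(y,z)}=y_1+2\sum_{l=1}^q\Big(1-\frac l{q+1}\Big)\operatorname{Re}z_l .
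\]
Then $\ip c{U(\phi)a_1}$ is the Fej\'er kernel, which is non-negative with mean $1$, and the other inputs contribute nothing. So $h_\infty(c)=1$, and
\[
\kappa\ge\ip c{x^*}=\sqrt{q/8}\ge\sqrt{d/32}>\sqrt d/6 .\qedhere
\]
\end{proof}

\section{Conclusion and future work}

For linear loops without tests, non-linear templates give inductive invariants whose number of inequalities, degree and accuracy do not depend on the stability margin. Linear templates do not have this property. For loops started at rest, the best uniform loss of quadratic templates is of order $\sqrt d$. Exactly $d$ quadratic templates are needed for a bounded loss, and polynomial templates bring the loss arbitrarily close to one.

Several questions remain open. For arbitrary initial sets, the best uniform loss of quadratic templates is only located between the orders $\sqrt d$ and $d$. We do not know whether $O(d)$ templates achieve loss $O(\sqrt d)$ from rest, nor the least possible degree in Theorem~\ref{th:poly}. Finally, our templates have real coefficients. We have not analysed the numerical precision needed to solve the program of Corollary~\ref{cor:sdp}, which does depend on the margin.

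\begin{thebibliography}{99}\small
\bibitem{ANP} J.~Abedor, K.~Nagpal and K.~Poolla. A linear matrix inequality approach to peak-to-peak gain minimization. \emph{Int. J. Robust Nonlinear Control} 6, 1996.
\bibitem{AG} A.~Adj\'e and P.-L.~Garoche. Automatic synthesis of piecewise linear quadratic invariants for programs. arXiv:1409.5089, 2014.
\bibitem{AGM} A.~Adj\'e, P.-L.~Garoche and V.~Magron. A sums-of-squares extension of policy iterations. arXiv:1503.08090, 2015.
\bibitem{AGG} A.~Adj\'e, S.~Gaubert and E.~Goubault. Coupling policy iteration with semi-definite relaxation to compute accurate numerical invariants in static analysis. \emph{Log. Methods Comput. Sci.} 8(1:01), 2012.
\bibitem{AJ} A.~A.~Ahmadi and R.~M.~Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. \emph{Nonlinear Anal. Hybrid Syst.} 21, 2016.
\bibitem{Barvinok} A.~Barvinok. Approximating a norm by a polynomial. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 2003.
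\bibitem{BD} S.~Boyd and J.~Doyle. Comparison of peak and RMS gains for discrete-time systems. \emph{Systems Control Lett.} 9, 1987.
\bibitem{CP} M.~B.~Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.
\bibitem{Feret} J.~Feret. Static analysis of digital filters. In \emph{ESOP}, 2004.
\bibitem{GS} T.~M.~Gawlitza and H.~Seidl. Numerical invariants through convex relaxation and max-strategy iteration. arXiv:1204.1147, 2012.
\bibitem{John} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, Interscience, 1948.
\bibitem{Lewis} D.~R.~Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63, 1978.
\bibitem{Mon05} D.~Monniaux. Compositional analysis of floating-point linear numerical filters. In \emph{CAV}, 2005.
\bibitem{Mon26} D.~Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.
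\bibitem{Nikolski} N.~K.~Nikolski. Condition numbers of large matrices and analytic capacities. \emph{St. Petersburg Math. J.} 17, 2006.
\bibitem{Paulsen} V.~I.~Paulsen. Every completely polynomially bounded operator is similar to a contraction. \emph{J. Funct. Anal.} 55, 1984.
\bibitem{RKKM} S.~V.~Rakovi\'c, E.~C.~Kerrigan, K.~I.~Kouramas and D.~Q.~Mayne. Invariant approximations of the minimal robust positively invariant set. \emph{IEEE Trans. Automat. Control} 50, 2005.
\bibitem{RJGF} P.~Roux, R.~Jobredeaux, P.-L.~Garoche and E.~F\'eron. A generic ellipsoid abstract domain for linear time invariant systems. In \emph{HSCC}, 2012.
\bibitem{Rudin} W.~Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10, 1959.
\bibitem{SSM} S.~Sankaranarayanan, H.~B.~Sipma and Z.~Manna. Scalable analysis of linear systems using mathematical programming. In \emph{VMCAI}, 2005.
\bibitem{VD} S.~R.~Venkatesh and M.~A.~Dahleh. Does star norm capture $\ell_1$ norm? In \emph{American Control Conference}, 1995.
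\end{thebibliography}

\section*{Appendix}

Proposition~\ref{prop:lyap} is close to Nikolski's estimates for functions of power-bounded matrices~\cite{Nikolski} and to Paulsen's similarity theorem~\cite{Paulsen}. We give a direct proof. The bound on the impulse response uses the argument of Boyd and Doyle~\cite{BD}.

\begin{proof}[Proof of Proposition~\ref{prop:lyap}]
We may assume that the subspace is $\R^d$. We may also assume that $\|A\|<1$, by replacing $A$ with $\rho A$ and taking a limit point as $\rho\uparrow1$. For a matrix $X$ with columns $x_a\in\R^d$, put $[X]=(\sum_a\|x_a\|^2)^{1/2}$. We claim that
\begin{equation}\label{eq:dual}
YY^T+ZZ^T=XX^T+AZZ^TA^T\quad\Longrightarrow\quad[Y]\le3d\,[X].
\end{equation}
We can take $Z$ square. The hypothesis gives a Euclidean contraction $\left(\begin{smallmatrix}e&c\\ b&a\end{smallmatrix}\right)$, with $a$ of size $d\times d$, such that $Y=Xe+AZb$ and $Z=Xc+AZa$. Hence
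\[
Y=Xe+\sum_{k\ge0}A^{k+1}X\,ca^kb .
\]
Let $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the trace norm and the Frobenius norm. We have $[X\varphi]\le[X]\,\|\varphi\|_1$ for every matrix $\varphi$: this is Cauchy--Schwarz when $\varphi$ has rank one, and the general case follows by singular value decomposition. Projecting $e$ on the row space of $X$ gives a contraction of rank at most $d$, so $[Xe]\le d[X]$. Next, $c^Tc\preceq I-a^Ta$ and $bb^T\preceq I-aa^T$. By telescoping, both $\sum_j\|ca^j\|_2^2$ and $\sum_j\|a^jb\|_2^2$ are at most $d$. Therefore
\[
\sum_k\|ca^kb\|_1\le\sum_j\|ca^j\|_2\big(\|a^jb\|_2+\|a^{j+1}b\|_2\big)\le2d ,
\]
which proves~\eqref{eq:dual}.

For a symmetric matrix $M$, let $\psi(M)$ be the infimum of $9d^2[X]^2-[Y]^2$ over all the representations
\[
M=XX^T-YY^T+AZZ^TA^T-ZZ^T .
\]
Every $M$ has such a representation, and $\psi(0)=0$ by~\eqref{eq:dual}. So $\psi$ is a real-valued sublinear function. By the Hahn--Banach theorem, it dominates a linear form $L$. The quadratic form $p(x)=L(xx^T)$ then satisfies $p(x)\le9d^2\|x\|^2$, $p(x)\ge\|x\|^2$ and $p(Ax)\le p(x)$.
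\end{proof}

\end{document}
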